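\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\bbn}{\mathbb N}
\newcommand{\upto}{\upharpoonright}
\newcommand{\PRT}{\mathrm{PRT}}
\newcommand{\PSD}{\mathrm{PSD}}
\DeclareMathOperator{\content}{content}
\DeclareMathOperator{\mi}{mi}

\title{Separating Teachers from Oracles with Two Explicit Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Beros and de la Higuera that teachers and membership oracles are incomparable aids to polynomial run-time learning. The sets $\{0,2^{2^n}\}$ are learnable in polynomial time with a teacher and need exponential time with an oracle, while the sets $\{n+1,n+2,\ldots\}$ give the opposite separation. We also show that a teacher's advantage over an oracle can exceed every computable bound, even when only the size of the dataset is counted.
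\end{abstract}

\maketitle

\section{Introduction}

A learner who must identify a set from an enumeration can be helped in two ways. A teacher can read the enumeration first and decide which elements to pass on, or an oracle can answer questions about membership in the set. Is either kind of help a substitute for the other? Beros and de la Higuera \cite[Theorem 3.11]{bh} showed that, for learners with polynomial run-time, neither is. We ask how little is needed to see this. It turns out that one fact about each kind of help is enough: a learner cannot query a number that it has no time to write down, and a teacher cannot know that a smaller element will never appear.

The only earlier proof we know is the one in \cite{bh}. For one separation it introduces self-describing sets with checksums and diagonalizes over all pairs of a learner and a polynomial. For the other it builds, by recursion over all polynomials, a numbering that contains long chains. It then adjusts and merges the two constructions. We retain several ideas from that paper: signalling an index by repetition and stalling a learner with uninformative data (Lemma 3.7), forcing mind changes along a chain (Lemma 3.8, an argument going back to Gold \cite{gold}), and the cost of writing $2^{2^n}$ (applied to hypotheses in Theorem 4.7). Teachers that encode the target are discussed by Angluin and Kri\c{k}is \cite{ak}, and hiding a single point is a classical way to defeat membership queries \cite{angluin}. Final segments of $\bbn$ are a standard example in mind change complexity (see \cite{ajs} for that subject), and their learnability with an oracle is noted in \cite[Example 3.3]{bh}. Coding halting times into targets is a familiar device in the theory surveyed in \cite{zl}.

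Our contribution is to replace the constructions of \cite{bh} by two families given in closed form, so that no self-description, diagonalization or merging is needed for the theorem. This is done in Section \ref{prt-sec}, which also gives an explicit exponential lower bound. Section \ref{psd-sec} is a supplement that strengthens the dataset version of the teacher's advantage \cite[Lemma 4.5]{bh}. We use no result of \cite{bh}, and we do not revisit its other comparisons of efficiency measures.

\section{Background}

We work in the learning model of \cite{bh}, with the following notation.

\begin{enumerate}
\item An \emph{indexed family} is a uniformly computably enumerable sequence $\mathcal A=\{A_n\}_{n\in\bbn}$ of non-empty subsets of $\bbn$. If $A_n=A$, then $n$ is an \emph{index} of $A$. The least index is $\mi_{\mathcal A}(A)$.

\item The set of numbers occurring in a sequence $f$ is $\content(f)$, and $f\upto i$ is its prefix of length $i$. An \emph{enumeration} of $A$ is an infinite sequence with content $A$. The string of $n$ zeros is $0^n$.

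\item A \emph{learner} is a deterministic Turing machine $M$ that reads a sequence from left to right and computes a hypothesis $M(\sigma)\in\bbn$ for each prefix $\sigma$, starting with the empty one. The computation may diverge. If $M$ has a membership oracle for $A$, we write $M^A(\sigma)$.

\item Numbers, including queries, are written in binary. Writing a digit takes at least one step, as does reading or skipping an element of the input.

\item The symbol $\subset$ means proper inclusion.
\end{enumerate}

\begin{Definition}
A learner \emph{converges} to $e$ on a sequence $f$ if, for some $i$, its hypothesis is $e$ on $f\upto i$ and on every longer prefix of $f$. Convergence takes place when it issues its hypothesis on the shortest such $f\upto i$. The learner \emph{learns} $\mathcal A$ if, for each target $A\in\mathcal A$, it converges to an index of $A$ on every enumeration of $A$.
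\end{Definition}

\begin{Definition}
A \emph{teacher} is a total computable map $T$ from strings to strings that preserves the prefix relation and satisfies $\content(T(\sigma))\subseteq\content(\sigma)$. We write $T\circ f$ for the finite or infinite limit of the strings $T(f\upto i)$.

The suffix $[T]$ on a learning criterion means that the learner is paired with a teacher and reads $T\circ f$ in place of the enumeration $f$. The suffix $[O]$ means that the learner has a membership oracle for the target. With $[T,O]$ it has both, and the teacher may also see the oracle's answers. Resource bounds apply to the learner alone; it pays nothing for the teacher's work or for waiting on it.
\end{Definition}

\section{Polynomial Run-Time}\label{prt-sec}

\begin{Definition}
An indexed family $\mathcal A$ belongs to $\PRT$ if there are a learner and a polynomial $p$ such that, on each enumeration of each $A\in\mathcal A$, the learner converges to an index of $A$ in fewer than $p(\mi_{\mathcal A}(A))$ steps. In $\PRT[O]$ and $\PRT[T,O]$, the number of queries must obey the same bound.
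\end{Definition}

It will not matter whether queries made after convergence are counted. Our learners make none, and our lower bounds do not use the bound on the number of queries.

We begin with a family that favors the teacher. Let
\[
x_n=2^{2^n},\qquad F_n=\{0,x_n\},\qquad \mathcal F=\{F_n\}_{n\in\bbn}.
\]

\begin{Lemma}\label{t-not-o}
$\mathcal F\in\PRT[T]\setminus\PRT[O]$. In fact, for every oracle learner and every $n$, there is an enumeration of $F_n$ or of $F_{n+1}$ on which the learner does not converge to the correct index within $2^n$ steps.
\end{Lemma}

\begin{proof}
Let $T(\sigma)$ be empty until $\sigma$ contains both $0$ and one of the numbers $x_0,x_1,\ldots$. From then on let $T(\sigma)$ be the concatenation $0^n\,x_n\,\sigma$, where $x_n$ is the first of those numbers to occur in $\sigma$. This is a teacher, and it turns each enumeration $f$ of $F_n$ into $0^n\,x_n\,f$. The learner that outputs the number of leading zeros in its input converges to $n$ on reading $0^n$, in time polynomial in $n$.

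Now run an oracle learner on the targets $F_n$ and $F_{n+1}$, using enumerations that begin with $2^n$ zeros. In its first $2^n$ steps it reads only zeros. Its queries in that time have at most $2^n$ binary digits, so they are less than $x_n$, and the two targets agree below $x_n$. The two runs therefore coincide for $2^n$ steps. If both had converged correctly by then, the latest hypothesis would equal both $n$ and $n+1$. This proves the lower bound. Any polynomial $p$ has $p(n),p(n+1)\le 2^n$ for large $n$, so $\mathcal F\notin\PRT[O]$.
\end{proof}

Exponential time is also sufficient with an oracle, since querying $x_0,x_1,\ldots$ in turn identifies $F_n$ in $2^{O(n)}$ steps.

Next we give a family that favors the oracle. Let
\[
G_n=\{n+1,n+2,\ldots\},\qquad \mathcal G=\{G_n\}_{n\in\bbn}.
\]

\begin{Lemma}\label{o-not-t}
$\mathcal G\in\PRT[O]\setminus\PRT[T]$.
\end{Lemma}

\begin{proof}
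An oracle learner queries $1,2,3,\ldots$ until the first positive answer, say at $n+1$, and from then on outputs $n$. This takes $n+1$ queries and time polynomial in $n$.

Suppose that $M$ learns $\mathcal G$ with a teacher $T$, and fix any $k$. Enumerate $G_k$ to the teacher until $M$ outputs $k$. Continue by enumerating $G_{k-1}$ until $M$ outputs $k-1$, and so on down to $G_1$. Each phase ends: since $G_k\subset G_{k-1}\subset\cdots\subset G_0$, an endless phase for $G_j$ would produce an enumeration of $G_j$ on which the pair fails. Finish by enumerating all of $G_0$. The result is an enumeration of $G_0$ on which $M$ issues $k$ different wrong hypotheses, and so takes at least $k$ steps to converge. As $k$ is arbitrary, no bound $p(0)$ can hold.
\end{proof}

Example 3.4 of \cite{bh} lists the final segments of $\bbn$ as $\PRT[T]$-learnable, giving an argument only for a different family. The proof above shows that this is a slip, as does Lemma 3.8 of that paper. Theorem 3.11 of \cite{bh} does not depend on it.

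The two lemmas already suffice for the theorem. For completeness we also recover \cite[Lemma 3.10]{bh}, which says that some families need both aids; take $\mathcal A=\mathcal F$ below.

\begin{Lemma}\label{both}
Suppose that $\mathcal A\in\PRT[T]\setminus\PRT[O]$ and that every $A_n$ contains $0$. The family $\mathcal H$ given by $H_{2n}=A_n$ and $H_{2n+1}=G_n$ lies in $\PRT[T,O]$, but not in $\PRT[T]\cup\PRT[O]$.
\end{Lemma}

\begin{proof}
Use the teacher for $\mathcal A$, and let the learner begin by querying $0$, which lies in no $G_n$. On a positive answer it runs the learner for $\mathcal A$, replacing each hypothesis $e$ by $2e$. On a negative answer it ignores the teacher and runs the oracle learner for $\mathcal G$, replacing $e$ by $2e+1$. Hence $\mathcal H\in\PRT[T,O]$.

The families $\mathcal A$ and $\mathcal G$ have no member in common. Replacing each hypothesis $e$ by $\lfloor e/2\rfloor$ therefore turns a learner for $\mathcal H$ into a learner for each of them, with the same aid. Polynomial bounds are preserved, because a minimal index $n$ in either family becomes $2n$ or $2n+1$ in $\mathcal H$. Thus $\mathcal H\in\PRT[O]$ would contradict the hypothesis, and $\mathcal H\in\PRT[T]$ would contradict Lemma \ref{o-not-t}.
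\end{proof}

We can now state and prove the theorem of Beros and de la Higuera.

\begin{Theorem}\label{main}
\
\begin{enumerate}
\item $\PRT\subset\PRT[O]\subset\PRT[T,O]$,
\item $\PRT\subset\PRT[T]\subset\PRT[T,O]$,
\item $\PRT[O]\setminus\PRT[T]\neq\emptyset$,
\item $\PRT[T]\setminus\PRT[O]\neq\emptyset$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Lemmas \ref{o-not-t} and \ref{t-not-o} give (3) and (4). A learner can ignore its oracle and the identity map is a teacher, so each of $\PRT[O]$ and $\PRT[T]$ contains $\PRT$ and is contained in $\PRT[T,O]$. Equality in any of these four inclusions would make one of $\PRT[O]$ and $\PRT[T]$ a subset of the other, contrary to (3) or (4).
\end{proof}

\section{Polynomial Size Dataset}\label{psd-sec}

Lemma \ref{t-not-o} uses the time it takes to write a query. We now show that a teacher keeps its advantage when the oracle learner pays nothing for computation or for queries.

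\begin{Definition}
A learner learns $\mathcal A$ with \emph{dataset bound} $b:\bbn\to\bbn$ if, on each enumeration of each $A\in\mathcal A$, it converges to an index of $A$ on a prefix with fewer than $b(\mi_{\mathcal A}(A))$ distinct elements. The class $\PSD$ consists of the families learnable with a polynomial dataset bound. In $\PSD[O]$, the number of queries must obey the same bound.
\end{Definition}

Let $K=\{n:\phi_n(n)\text{ halts}\}$ be the halting set, let $\langle\cdot,\cdot\rangle:\bbn^2\to\bbn$ be a computable bijection, and let $E$ be the set of even numbers. Define a uniformly decidable family $\mathcal L$ by $L_0=E$ and
\[
L_n=E\cup\{2\langle n,s\rangle+1:\phi_n(n)\text{ halts in exactly $s$ steps}\}\qquad(n\ge1).
\]
If $n\geq1$ and $n\in K$, then $L_n$ has exactly one odd element and $n$ is its only index. Otherwise $L_n=E$.

\begin{Lemma}\label{dataset}
$\mathcal L\in\PRT[T]$, but no oracle learner learns $\mathcal L$ with a computable dataset bound.
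\end{Lemma}

\begin{proof}
Let $T(\sigma)$ be empty until $\sigma$ contains both $0$ and an odd number. From then on let $T(\sigma)=0^n$, where $2\langle n,s\rangle+1$ is the first odd number in $\sigma$. On a target with minimal index $n$ this teacher sends exactly $0^n$, so the learner that counts zeros converges correctly in polynomial time.

Suppose that an oracle learner $M$ learns $\mathcal L$ with a computable dataset bound $b$. Given $n\ge1$, let $\sigma_n$ list the first $b(0)+b(n)$ even numbers. Since $\sigma_n$ begins an enumeration of $E$, the computation $M^E(\sigma_n)$ halts with an index of $E$. If $n\in K$, then in the same way $M^{L_n}(\sigma_n)=n$, which is not an index of $E$. In that case $M^E(\sigma_n)$ must query the one number on which the two oracles differ. If $n\notin K$, then $L_n$ has no odd element. Hence
\[
n\in K\iff\text{the computation $M^E(\sigma_n)$ queries an odd element of $L_n$.}
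\]
We can decide the right side by running this halting computation and testing each of its finitely many queries. This contradicts the undecidability of $K$.
\end{proof}

\begin{Theorem}
$\PRT[T]\setminus\PSD[O]\neq\emptyset$. In particular, $\PSD[T]\setminus\PSD[O]\neq\emptyset$.
\end{Theorem}

\begin{proof}
Lemma \ref{dataset} gives the first claim. Every input element costs at least one step, so $\PRT[T]\subseteq\PSD[T]$, which gives the second.
\end{proof}

For the same reason $\PRT[O]\subseteq\PSD[O]$, so $\mathcal L$ can take the place of $\mathcal F$ in Lemma \ref{both} and Theorem \ref{main}. All the separations of Section \ref{prt-sec} therefore remain true if forming and asking a query of any length counts as a single step.

\end{document}
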